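# Multi-instance spherical separation: faster exact algorithms in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bags of points in $\mathbb R^d$ are to be classified according to whether they meet a ball, chosen to maximize the margin. For $n$ instances in fixed dimension, Plastria, Carrizosa and Gordillo find this ball in time $O(n^{d+3})$, assuming general position and a bounded optimum. For fixed $d\ge2$ both assumptions are removed and the time is reduced to $O(n^d\log^3n)$. With $m$ positive bags, expected time $O(m^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}\log^4n)$ suffices. Under the Strong Exponential Time Hypothesis the exponent $d$ is optimal, and for $d\ge3$ so is the exponent $\lceil d/2\rceil$ among bounds polynomial in $m$. Strictly separable planar samples with $O(\log n)$-bit integer coordinates are nevertheless solved in expected time $O(n^{3/2+\varepsilon})$.

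*Keywords:* Multi-instance learning; Spherical separation; Parametric search; Fine-grained complexity

## 1. Introduction

In multi-instance classification a label belongs to a bag of feature vectors, called instances, and one suitable instance is enough to make the bag positive. The standard example is a molecule, which is active as soon as one of its conformations binds to a target [8].

When suitable means close to an unknown ideal point, the natural classifier is a ball. Plastria, Carrizosa and Gordillo [19] choose it by maximizing a margin. They prove that, for data in general position and a bounded problem, an optimal solution has at least $d+2$ active points. Enumerating these takes time $O(n^{d+3})$ for $n$ instances in fixed dimension $d$. We know of no later improvement in the literature on this model, although a routine traversal of the arrangement of all constraints in $\mathbb R^{d+2}$ would save one factor $n$.

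The closest geometric work concerns upper envelopes of Voronoi surfaces, or farthest color Voronoi diagrams, which describe the positive bags alone (see [3,14]). After lifting, the $m$ positive bags become convex polyhedra in $\mathbb R^{d+1}$. Arrangements of such polyhedra have worst-case size $\Theta(m^{\lfloor d/2\rfloor+1}n^{\lceil d/2\rceil})$ [1]. Up to logarithms our running time is smaller than this by a factor $m$, because only a convex surface has to be searched. For hyperplanes the same saving appears in the zone theorem of [2].

We show that a given margin can be tested by enumerating only $d-1$ active constraints and finding the others by a sweep around a polygon. Moreover, only those $(d-1)$-tuples are needed that define a face of a polytope built from a few bags. This gives the main result, Theorem 2. Section 5 gives a subquadratic algorithm for strictly separable planar samples with small integer coordinates. Section 6 shows that the exponents of Theorem 2 are conditionally optimal for many bags and for few bags.

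## 2. Formulation of the problem

Let $X_1,\dots,X_m\subset\mathbb R^d$ be the positive bags and $N$ the set of all instances of negative bags. These sets are finite and nonempty, and $n$ is the sum of their sizes. A point that occurs in several of them is treated as several instances. The dimension $d\ge2$ is fixed, and implied constants may depend on it.

Problem (3) of [19] asks for a center $x$ and radii $r_+,r_-$ that maximize $r_-^2-r_+^2$. The closed ball of radius $r_+$ must meet every $X_j$, and the open ball of radius $r_-$ must avoid $N$. Eliminating the radii gives

$$t^*=\sup_{x\in\mathbb R^d}F(x),\qquad F(x)=\min_{b\in N}\|x-b\|^2-\max_j\min_{a\in X_j}\|x-a\|^2. \tag{1}$$

The quadratic terms cancel, so $t^*$ is the largest value of finitely many feasible linear programs, one for each choice of a representative from every $X_j$. Hence $t^*$ is attained or infinite. To *solve* (1) is to return an optimal center or to report that $t^*=\infty$. The sample is *strictly separable* if $t^*>0$. As in [19], negative optimal values are allowed.

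Running times count arithmetic operations and comparisons. For integer data of $O(\log n)$ bits, all numbers we use have $O(\log n)$ bits, so the bounds also hold on a word RAM. Our randomized algorithms always return correct answers.

## 3. Conditions for attaining a given margin

Fix $t\in\mathbb R$ and write $y=(x,z)\in\mathbb R^{d+1}$. Each instance defines an affine function, called a *constraint*:

$$
\begin{aligned}
h_b(y)&=z+2b^\top x-\|b\|^2-\delta_b &&(b\in N),\\
h_a(y)&=z+2a^\top x-\|a\|^2-t+\delta_a &&(a\in X_j).
\end{aligned} \tag{2}
$$

We add the $2(d+1)$ box constraints $\pm y_i-2\Omega-\delta_{\pm i}$. The box constraints and those of $N$ are *hard*. A point $y$ is *feasible* if $h_i(y)\le0$ for all hard constraints and $\max_{a\in X_j}h_a(y)\ge0$ for all $j$.

Here $\Omega$ is very large, and the $\delta$'s, in some fixed order, are very small, positive and rapidly decreasing. They are handled symbolically. The sign of an expression

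$$\alpha_\infty\Omega+(\alpha+\alpha't)+\sum_i\alpha_i\delta_i, \tag{3}$$

whose coefficients depend only on the sample, is that of the first nonzero term of $\alpha_\infty,\ \alpha+\alpha't,\ \alpha_1,\alpha_2,\dots$. Only finitely many such expressions arise, so for each $t$ there are real values of $\Omega$ and the $\delta$'s that obey this rule. Each expression we evaluate involves $O(1)$ of the $\delta$'s. Finding the sign of $\alpha+\alpha't$ is called a *$t$-test*.

**Lemma 1.** *Constraints that vanish at a common point have linearly independent gradients. A feasible point exists if and only if $t\le t^*$.*

**Proof.** A minimal linear dependence among the gradients would make an expression (3) with some $\alpha_i\neq0$ vanish, which is impossible.

If $F(x)\ge t$, then $(x,\min_{b\in N}(\|b\|^2-2b^\top x))$ is feasible. Now let $t>t^*$. For every choice of representatives $a_j\in X_j$, the system $h_b\le0$ $(b\in N)$, $h_{a_j}\ge0$ $(1\le j\le m)$ has no solution when all $\delta$'s are zero. By Farkas' lemma this remains true for small $\delta$'s. □

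**Theorem 1.** *If $t\le t^*$, there are a feasible point $y$ and a set $I$ of $d+1$ constraints vanishing at $y$ such that*

1. *$I$ contains a hard constraint;*
2. *if $I$ meets $X_j$, then $h_a(y)\le0$ for all $a\in X_j$.*

**Proof.** The feasible set is nonempty and compact. Let $y$ be its lexicographically largest point, comparing $z$ first. Call $X_j$ *tight* if $\max_{a\in X_j}h_a(y)=0$. Let $I$ consist of the constraints that vanish at $y$ and are hard or belong to a tight bag. Then property 2 holds. So does property 1, since otherwise $z$ could be increased.

Suppose a vector $v\ne0$ were orthogonal to all gradients in $I$. A small step from $y$ along $v$ or $-v$ would preserve feasibility, and one of the two would increase $y$ lexicographically. Hence these gradients span $\mathbb R^{d+1}$, and Lemma 1 gives $|I|=d+1$. □

## 4. A faster algorithm in fixed dimension

### 4.1. Testing a margin

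Choose an integer $k$ with $1\le k\le\lceil n/m\rceil$. Split each $X_j$, and also $N$, into as few *blocks* of at most $k$ instances as possible. The number of blocks is $g\le n/k+m+1=O(n/k)$.

For a set $S$ of blocks, let $K(S)$ be the set of points of the box at which $h_i\le0$ for every member $i$ of a block of $S$. This polytope has $o=(0,-\Omega)$ in its interior, and it is simple by Lemma 1. If $|S|\le d$, the Upper Bound Theorem shows that it has $O(V)$ faces, where $V=k^{\lceil d/2\rceil}$.

For a set $J$ of constraints, let $\pi_J$ be their common zero set. The 2-faces of $K(S)$ are the polygons $K(S)\cap\pi_J$, where $J$ consists of $d-1$ of the $d+1$ constraints that define a vertex.

**Algorithm 1.** For every set $S$ of at most $d-1$ blocks, do the following.

1. List the vertices of $K(S)$, and of $K(S\cup\{B\})$ for every block $B$, each with its defining constraints.
2. For every 2-face $\varphi=K(S)\cap\pi_J$ and every block $B$, read off the vertices of $\varphi_B=K(S\cup\{B\})\cap\pi_J$. They are those whose defining constraints include $J$. Let $E_B$ be the set of members of $B$ that vanish at one of them.
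3. Process each $\varphi$ as follows.
   - If $\varphi_B=\emptyset$ for a block of $N$, skip $\varphi$.
   - Disregard every positive bag that has a block with $\varphi_B=\emptyset$. For each remaining bag $X_j$ put $E_j=\bigcup_{B\subset X_j}E_B$.
   - Form the polygon $\Gamma=\{y\in\varphi:h_i(y)\le0\text{ for all }i\in E_B,\ B\subset N\}$.
   - Search the boundary of $\Gamma$ in $\pi_J$ for a point at which every remaining bag has some $a\in E_j$ with $h_a\ge0$.

Answer yes if some search succeeds.

**Lemma 2.** *Algorithm 1 answers yes if and only if $t\le t^*$. Any point it finds is feasible.*

**Proof.** Let $\varphi_B\ne\emptyset$ and $y\in\varphi$. We claim that

$$h_i(y)\le0\ \text{ for all }i\in E_B\quad\Longrightarrow\quad h_i(y)<0\ \text{ for all }i\in B\setminus E_B. \tag{4}$$

The constraints of $B\setminus E_B$ are negative at the vertices of $\varphi_B$, hence on all of $\varphi_B$. If (4) failed, walk along a segment from $\varphi_B$ to $y$. The first point at which one of these constraints vanishes would still belong to $\varphi_B$, a contradiction.

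By (4), $\Gamma$ is exactly the part of $\varphi$ where all hard constraints hold. Also by (4), if $h_a(y)<0$ for all $a\in E_j$, then $h_a(y)<0$ for all $a\in X_j$. A disregarded bag has some $h_a>0$ at every point of $\varphi$. Thus step 3 searches precisely for the feasible points on the boundary of $\Gamma$.

Now let $t\le t^*$, and take $y$ and $I$ from Theorem 1. Form $J$ by removing from $I$ a hard constraint $c$ and one other constraint. Let $S$ be the set of blocks that meet $J$. Feasibility and property 2 give $y\in K(S)$. Hence $\varphi=K(S)\cap\pi_J$ is a 2-face, it is not skipped, and $y\in\Gamma$. The function $h_c$ is nonpositive on $\Gamma$, vanishes at $y$, and is not constant on $\pi_J$ by Lemma 1. So $y$ lies on the boundary of $\Gamma$. □

### 4.2. Running time

A *round* is a collection of $t$-tests that can all be written down before any of them is answered. Put $M=(n/k)^dk^{\lceil d/2\rceil}$.

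**Lemma 3.** *Algorithm 1 can be run in expected time $O(M\log n)$, using $t$ only through $t$-tests, in an expected number $O(\log^2n)$ of rounds. For $k=1$ it is deterministic and uses $O(\log n)$ rounds.*

**Proof.** We use two known results.

- The convex hull of $r$ points in general position in $\mathbb R^{d+1}$ can be computed by the randomized incremental method with expected work $O(r^{\lceil d/2\rceil}+r\log r)$. The method uses only orientation tests, and with high probability these can be made in $O(\log r)$ parallel rounds [4].
- Sorting $r$ numbers and intersecting $r$ half-planes each take $O(r\log r)$ work and $O(\log r)$ parallel steps, deterministically (see [7] and [16, Chapter 6]).

All sets $S$, blocks and faces are processed side by side.

*Step 1.* By polarity about $o$, the vertices of each polytope correspond to the facets of the convex hull of the $O(k)$ points $\nabla h_i/(-h_i(o))$. Each facet contains exactly $d+1$ of these points, so breaking any other ties by simulation of simplicity [11] leaves the facets unchanged. An orientation test then needs the signs of $O(1)$ minors of the matrix with rows $(\nabla h_i,-h_i(o))$. Only the last column involves $\Omega$, $t$ or the $\delta$'s, so the minors have the form (3).

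Restart a hull computation whenever its work or its number of rounds exceeds a large constant times the stated bound. Each attempt succeeds with probability at least $1/2$. The $O(g^d)$ computations therefore take expected time $O(g^dV\log n)$, and the slowest needs $O(\log n)$ attempts in expectation. This gives $O(\log^2n)$ rounds. For $k=1$ the hulls have constant size and are found directly.

*Step 2.* This only sorts sets of indices and needs no $t$-tests. Let $n_\varphi$ be the number of sides of $\varphi$ plus $\sum_B|E_B|$. Each listed vertex contributes to $O(1)$ sets $J$, so $\sum_\varphi(g+n_\varphi)=O(gV)$ for each $S$.

*Step 3.* Compute $\Gamma$ by half-plane intersection. For $a\in E_j$, the inequality $h_a\ge0$ holds on a closed arc of the boundary, possibly empty or the whole boundary. This arc is found by binary search. Sort the endpoints of the arcs and go once around $\Gamma$, maintaining for each bag the number of its arcs that contain the current point, and the number of bags for which this count is zero. It suffices to inspect the endpoints and one vertex of $\Gamma$.

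This takes time $O(g+n_\varphi\log n)$ and $O(\log n)$ rounds. The slopes of all lines in $\pi_J$ are independent of $t$. Every other test compares coordinates of intersection points or locates such a point relative to a line, so it has the form (3) by Cramer's rule.

Summing over the $O(g^{d-1})$ sets $S$ gives $O(g^dV\log n)=O(M\log n)$. □

### 4.3. Maximizing the margin

**Theorem 2.** *For fixed $d\ge2$ and arbitrary real data, Problem (1) can be solved*

1. *deterministically in time $O(n^d\log^3n)$;*
2. *in expected time $O(m^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}\log^4n)$.*

**Proof.** We apply Megiddo's parametric search [17]. Since $t$-tests are affine, Algorithm 1 can also be run for arbitrarily large $t$, or for $t$ just above a given number $\tau$. The former run decides whether $t^*=\infty$. Suppose that $t^*$ is finite. Then two runs, at $\tau$ and just above it, decide whether $\tau<t^*$, $\tau=t^*$ or $\tau>t^*$.

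Simulate Algorithm 1 at the unknown value $t^*$. In each round, collect the roots of the nonconstant $t$-tests and locate $t^*$ among them by repeated median selection. This answers the whole round with $O(\log n)$ independent runs. Some root must equal $t^*$. Otherwise the simulated execution would also be valid slightly above $t^*$, where the correct answer is different. So the simulation finds $t^*$.

A last run at $t^*$ returns a feasible point whose coordinates have the form (3). Delete its $\delta$-terms to obtain $y_0+\Omega y_1$. For all large real $\Omega$, this point satisfies the unperturbed inequalities of $N$ and of one representative of each bag. One pass through these inequalities finds a sufficient $\Omega$. The first $d$ coordinates are then an optimal center.

By Lemma 3 the total time is $O(M\log^3n)$ for $k=1$, where $M=n^d$. For $k=\lceil n/m\rceil$ the expected time is $O(M\log^4n)$, and

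$$M=n^dk^{-\lfloor d/2\rfloor}\le m^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}.\qquad\square$$

**Remark 1.** Up to logarithms, the bounds $n^5$, $n^6$ and $n^7$ of [19] in dimensions 2, 3 and 4 become $mn$, $mn^2$ and $m^2n^2$.

## 5. Separable samples in the plane

Let $d=2$ and $t>0$. No perturbation is used in this section. Say that $x$ *captures* a positive instance $a$ if

$$\|x-a\|^2+t\le\min_{b\in N}\|x-b\|^2,$$

and that $x$ *serves* a bag if it captures one of its instances. Then $F(x)\ge t$ means that $x$ serves every positive bag.

On a Voronoi cell of $N$, capturing $a$ is a linear inequality in $x$. Clip the Voronoi diagram to a square, and let $e=[u,v]$ be one of the $O(n)$ clipped Voronoi edges. An instance is *leaving* on $e$ if it is captured by $u$ but not by $v$, and *entering* in the opposite case. Every other instance is captured on all of $e$ or nowhere on $e$. Let $P_e$ be the number of pairs of a leaving and an entering instance that are both captured by a common point of $e$.

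**Lemma 4.** $\sum_eP_e\le n^2$.

**Proof.** Let $(a,a')$ be such a pair, and let $e$ separate the cells of $b$ and $b'$. We show that the pair determines $e$.

Along $e$, the function $\|x-b\|^2-\|x-a\|^2$ has slope $2(a-b)^\top(v-u)<0$, while the corresponding slope for $a'$ is positive. Since $v-u$ is orthogonal to $b-b'$, the points $a$ and $a'$ lie strictly on opposite sides of the line $bb'$. As $t>0$, they also lie in a common open disk with $b,b'$ on its boundary. Hence the segments $aa'$ and $bb'$ cross:

$$\lambda a+(1-\lambda)a'=\lambda'b+(1-\lambda')b',\qquad 0<\lambda,\lambda'<1.$$

It follows that

$$\lambda'\|x-b\|^2+(1-\lambda')\|x-b'\|^2-\lambda\|x-a\|^2-(1-\lambda)\|x-a'\|^2$$

is a constant. This constant is an upper bound for

$$f(x)=\min_{c\in N}\|x-c\|^2-\max(\|x-a\|^2,\|x-a'\|^2).$$

Equality is possible only at the single common point of the bisectors of $aa'$ and $bb'$. Now $u$ is strictly closer to $a$ than to $a'$, and the reverse holds for $v$. So that point lies in the relative interior of $e$, and equality does hold there. Thus $e$ is the edge whose relative interior contains the unique maximizer of $f$, and $f$ depends only on the pair and on $N$. □

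**Lemma 5.** *For every $\varepsilon>0$, with total expected construction time $O(n^{3/2+\varepsilon})$, each of the following queries can be answered in time $O(n^{1/2+\varepsilon})$ plus the size of the output:*

- *(Q1) count or list the instances captured by $x$ and not by $x'$;*
- *(Q2) count the bags served by $x$.*

*The following query takes time $O(\log n)$:*

- *(Q3) find the interval of an edge $e$ on which a given bag is not served.*

**Proof.** Lift $x$ to $(x,\min_{b\in N}(\|b\|^2-2b^\top x))$ by a nearest neighbor query. The lifted points lie on a convex surface in $\mathbb R^3$, and capturing $a$ means lying in a closed half-space.

Q1 asks for the points $(a,\|a\|^2)$ in an intersection of two half-spaces. Simplex range searching in $\mathbb R^3$ with preprocessing time $O(s^{1+\varepsilon})$, $n\le s\le n^3$, has query time $O(n^{1+\varepsilon}/s^{1/3})$ plus output [5]. Take $s=n^{3/2}$. Q3 intersects a segment with the interior of a preprocessed convex polyhedron, which takes logarithmic time [10].

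For Q2, treat each bag of more than $\sqrt n$ instances by a nearest neighbor query. Pack the other bags into $O(\sqrt n)$ groups of at most $2\sqrt n$ instances. Each group gets a tree whose nodes hold a list of half-spaces and a counter.

Let $r$ be a large constant. A node with at most $r$ half-spaces is a leaf. At any other node, sample $r$ of the bounding planes and triangulate their arrangement, within a large box, into relatively open simplices. Resample until each simplex is crossed by only a fraction $O((\log r)/r)$ of the planes, which takes $O(1)$ expected trials [6]. Each simplex defines a child. In the child, bags with a half-space containing the simplex are counted and deleted, and half-spaces missing the simplex are deleted. A query follows one path, of length $O(\log n)$.

Create a child only when a query first reaches it. The cells of an arrangement of $r$ planes that meet a convex surface have total complexity $O(r^2\log r)$ [2]. Cells that only touch our surface meet one of two small vertical translates of it, so the same bound covers them. Hence each node acquires $O(r^2\log r)$ children. The construction time for $s$ half-spaces satisfies

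$$T(s)\le O(r^2\log r)\,T\big(O(s(\log r)/r)\big)+O_r(s).$$

For large $r$ this gives $T(s)=O(s^{2+\varepsilon})$. Summing over the groups and rescaling $\varepsilon$ completes the proof. □

**Theorem 3.** *Let $d=2$, let all coordinates be integers of $O(\log n)$ bits, and fix $\varepsilon>0$. In expected time $O(n^{3/2+\varepsilon})$ one can decide whether the sample is strictly separable and, if it is, solve Problem (1).*

**Proof.** By Cramer's rule, a finite $t^*$ is a rational number of $O(\log n)$ bits. By bisection and continued fraction rounding, it is enough to treat $O(\log n)$ positive rationals $t$ of $O(\log n)$ bits, finding for each a point with $F(x)\ge t$ if there is one. Again by Cramer's rule, such a point may be sought in a square of polynomial size.

On the Voronoi cell of $b$, the linear inequality for capturing $a$ fails at $b$, because $t>0$. So no captured instance is lost when $x$ moves straight away from $b$ within the cell. We therefore need only search the sides of the square and the clipped edges. On a side, the points that capture $a$ form an interval, found by binary search on a concave piecewise linear function. A sweep thus handles the four sides in near-linear time.

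Consider an edge $e=[u,v]$. Let $n_L(x)$ and $n_E(x)$ count the leaving and the entering instances captured by $x\in e$. They are given by Q1 with $x'=v$ and $x'=u$, respectively. Along $e$ the first is nonincreasing and the second nondecreasing, and $n_L(x)n_E(x)\le P_e$. Let $p$ be the supremum of the points with $n_E\le n_L$, a set that contains $u$. Then

$$n_E\le\sqrt{P_e}\ \text{ on }[u,p),\qquad n_L\le\sqrt{P_e}\ \text{ on }(p,v].$$

All points at which the captured set changes are rational with $O(\log n)$ bits. So $O(\log n)$ bisection steps locate $p$ exactly. Test $p$ itself by Q2.

To treat $[u,p)$, use Q1 to list the entering instances captured just before $p$, and call their bags *special*. There are at most $\sqrt{P_e}$ special bags. Use Q3 to find the interval on which each is not served.

Every other bag is served on an initial part of $[u,p)$, possibly empty. Hence the property that all nonspecial bags are served is monotone. It is evaluated at a point by one query Q2, from which the special bags served there are subtracted. Bisection finds the initial part on which it holds. Sorting the special intervals then shows whether they cover this part, and yields an uncovered point if they do not. The treatment of $(p,v]$ is symmetric.

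The edge costs $O((n^{1/2+\varepsilon}+\sqrt{P_e})\log n)$. By Lemma 4 and the Cauchy–Schwarz inequality, $\sum_e\sqrt{P_e}=O(n^{3/2})$. Rescaling $\varepsilon$ absorbs the logarithms. □

## 6. Optimality of the exponents

We use the randomized form of the Strong Exponential Time Hypothesis (SETH) [15]: for every $\varepsilon>0$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas with $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$. The lower bounds refer to a word RAM and to integer coordinates of $O(\log n)$ bits.

### 6.1. Many bags

The first reduction passes through covering by slabs, a classical source of hardness in geometry (see [12,13]). Chinese remainder encodings are also a familiar device in such reductions, see e.g. [20].

**Theorem 4.** *Assume SETH, and fix $d\ge2$, $\varepsilon>0$ and a rational $\mu\in(0,1]$. No algorithm solves Problem (1) in time $O((nm^{d-1})^{1-\varepsilon})$ on samples with $m=\Theta(n^\mu)$, even if every $d+1$ instances are affinely independent and $t^*$ is finite. In particular, time $O(n^{d-\varepsilon})$ is impossible, even for positive bags of at most two instances.*

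**Proof.** We may assume $\varepsilon\le\mu/2$. Given the clause width $w$, fix an integer $L\ge2w/\varepsilon$.

*From a formula to linear conditions.* Consider a $w$-CNF formula with $dL\beta$ variables, where $\beta$ is large. Split the variables into groups $(i,l)$ of size $\beta$, with $i\le d$ and $l\le L$. Choose distinct primes $q_{il}\in[2^\beta,2^{\beta+1}]$ and put $U=2^{L(\beta+1)}$. An integer point $u\in[0,U]^d$ encodes the assignment that gives group $(i,l)$ the last $\beta$ bits of $u_i\bmod q_{il}$. By the Chinese remainder theorem every assignment is encoded.

For each set $W$ of $w$ groups, let $q_W$ be the product of their primes and put

$$\lambda_W(u)=\sum_{(i,l)\in W}\frac{q_W}{q_{il}}\,u_i.$$

Modulo $q_{il}$ only one term survives, and its coefficient is invertible. So the value of $\lambda_W(u)$ determines all variables in $W$. Call an integer $s\in[0,\lambda_W(U,\dots,U)]$ *bad for $W$* if the values decoded from it falsify a clause with all its variables in $W$. The formula is satisfiable exactly when some real $u$ satisfies all the conditions

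$$
\begin{aligned}
&u_i\ge0;\qquad u_i\le U;\\
&u_i\le s\ \text{ or }\ u_i\ge s+1&&(s=0,\dots,U-1);\\
&\lambda_W(u)\le s-1\ \text{ or }\ \lambda_W(u)\ge s+1&&(s\text{ bad for }W).
\end{aligned}
$$

By repeating a condition, make their number exactly $m=C2^{(L+w)\beta}$, where $C$ depends only on $d,L,w$.

Put $x=u/(dU)$ and write each inequality as $c^\top x\ge\theta$ with $\|c\|=1$. By Cauchy–Schwarz, $|\theta|\le1/\sqrt d+1/(dU)\le1$. Let $G(x)$ be the minimum over the conditions of the largest value $c^\top x-\theta$ within the condition. If the formula is satisfiable, then $G(x)\ge0$ for some $x$ with $\|x\|\le1$.

Otherwise $G\le-\gamma$ everywhere, where $\gamma=1/(2d^2U\Lambda)$ and $\Lambda$ is the largest norm of a coefficient vector of a form $\lambda_W$. Indeed, if $G(x)>-\gamma$, the first two lines of conditions place $x$ within $\sqrt d\,\gamma$ of a point $\bar x$ that encodes an assignment. Since $G$ is 1-Lipschitz, $G(\bar x)>-1/(dU\Lambda)$. This excludes bad values, so the assignment is satisfying.

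*From conditions to bags.* Represent the inequality $c^\top x\ge\theta$ by the positive instance $a=\sigma c$, where $\sigma=\theta+\sqrt{1+\theta^2}\in[0.4,2.5]$. Since $\sigma^2-1=2\theta\sigma$,

$$\|x\|^2-\|x-a\|^2=-1+2\sigma(c^\top x-\theta). \tag{5}$$

Each condition becomes a bag of at most two instances. The negative instances are the origin and the $2d$ points on the coordinate axes at distance $4d$ from it.

Put $R=(4d+1)^2$. For every $x$, one of these $2d$ points $b$ satisfies $b^\top x\ge4\|x\|$. As $\|a\|\le3$ and $\|b\|^2\le R$,

$$\|x-b\|^2-\|x-a\|^2\le R-2\|x\|\le-R\qquad\text{if }\|x\|\ge R. \tag{6}$$

These estimates remain valid if every instance is moved by at most $1/2$.

*Combining copies.* Now take a formula with $\nu$ variables. Put $\eta=\lfloor(1/\mu-1)\log_2m\rfloor$ and choose the least $\beta$ with $\eta+dL\beta\ge\nu$. Add $O(1)$ unused variables to obtain equality. Carry out the construction for each of the $2^\eta$ assignments of the first $\eta$ variables. Translate the copies so that their origins are spaced $2R$ apart along a line, and let $X_j$ be the union of their $j$th bags. Then $n=\Theta(2^\eta m)=\Theta(m^{1/\mu})$. For $\mu=1$ there is just one copy.

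If the formula is satisfiable, take a point with $G\ge0$ within distance 1 of the origin of a satisfiable copy. That origin is its nearest negative instance, so (5) gives $t^*\ge-1$.

Suppose the formula is unsatisfiable. Any $x$ is at distance less than $R$ from at most one origin. Apply (5) to a condition of that copy that attains $G$, and (6) to all other copies. This gives $F(x)\le-1-0.8\gamma$. In both cases $F\le-R$ outside a bounded set, so $t^*$ is finite.

*Integer coordinates in general position.* Moving each instance by at most $\zeta$ changes the left side of (5) by $O(\zeta)$ for $\|x\|<R$. So if $\zeta$ is a small constant multiple of $\gamma$, the threshold $-1-0.4\gamma$ still distinguishes the two cases.

Take a prime $q\in(n,2n]$ and an integer $Z\ge\sqrt d\,q/\zeta$ of polynomial size. Move the $i$th instance by at most $\zeta$ to a point of $Z^{-1}\big((i,i^2,\dots,i^d)+q\mathbb Z^d\big)$, and scale the sample by $Z$. The affine determinant of any $d+1$ instances is now a nonzero Vandermonde determinant modulo $q$.

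*Running time.* We have $nm^{d-1}=\Theta(2^\eta m^d)=O(2^{(1+\varepsilon/2)\nu})$. The construction takes time $n\,\nu^{O(1)}$, and $n=O((nm^{d-1})^{1-\varepsilon})$ because $\varepsilon\le\mu/2$. The supposed algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/2)\nu}\nu^{O(1)}$ for every $w$, contrary to SETH. □

### 6.2. Few bags

The second reduction combines the splitting of variables in [18] with the moment curve. Cyclic polytopes were used for multi-instance learning of half-spaces in [9].

**Theorem 5.** *Assume SETH, and fix $d\ge3$, $\varepsilon>0$ and $c$. Strict separability cannot be decided in time $O(m^cn^{\lceil d/2\rceil-\varepsilon})$.*

**Proof.** Assume $\varepsilon\le1$ and put $s=\lceil d/2\rceil\ge2$. Split the $\nu$ variables of a $w$-CNF formula into $s$ equal groups, padding if necessary. Number all assignments of single groups $1,\dots,H$, where $H=s2^{\nu/s}$.

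Let $p(\tau)=(\tau,\tau^2,\dots,\tau^d)$. Represent assignment $i$ by $p(2i)$, and put $N=\{p(1),p(3),\dots,p(2H+1)\}$. Form one positive bag for each group, containing all its assignments, and one for each clause, containing the assignments that satisfy it.

As $(x,\varrho)$ ranges over $\mathbb R^{d+1}$, the function $\psi(\tau)=\|p(\tau)-x\|^2-\varrho$ ranges over $\sum_{i=1}^d\tau^{2i}$ plus an arbitrary polynomial of degree at most $d$. Its derivative of order $d+1$ is positive for $\tau>0$. So $\psi$ has at most $d+1$ positive roots, counted with multiplicity. Moreover, $t^*>0$ exactly when some $\psi$ is positive at all negative instances and negative at an instance of each positive bag.

For such a $\psi$, each $i$ with $\psi(2i)<0$ accounts for two roots, so there are at most $s$ such indices. The group bags force exactly one in each group, and the clause bags show that together they satisfy the formula.

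Conversely, let $i_1,\dots,i_s$ form a satisfying assignment. By interpolation choose $\psi$ to vanish at all $2i_l\pm\frac12$, and also at $\frac12$ if $d$ is even. These are $d+1$ roots, so they are simple and there are no other positive roots. Since $\psi(\tau)\to\infty$, the function $\psi$ is negative at the points $2i_l$ and positive at all odd positive integers. Hence $t^*>0$.

Here $m=\nu^{O(1)}$ and $n\le2^{\nu/s}\nu^{O(1)}$. The supposed algorithm would decide satisfiability in time $2^{(1-\varepsilon/s)\nu}\nu^{O(1)}$ for every $w$. □

**Remark 2.** Under SETH, the second bound of Theorem 2 thus has the optimal exponent for $m=\Theta(n)$, for polylogarithmic $m$ when $d\ge3$, and for every rational growth rate $m=\Theta(n^\mu)$, $0<\mu\le1$, when $d=2$. For $d\ge3$ the intermediate growth rates remain open.

**Remark 3.** Theorems 3 and 4 show that, under SETH, strictly separable planar samples are easier than general ones. For $d\ge3$, take a sample of Theorem 4 in $\mathbb R^{d-1}$. Replace each positive instance $a$ by $(a,0)$ and each negative instance $b$ by the two points $(b,\pm T)$. The objective becomes $F(x)+T^2-2T|x_d|$, so the optimum increases by $T^2$, and a polynomially large $T$ makes it positive. Under SETH the best exponent for strictly separable samples therefore lies between $d-1$ and $d$. We have not determined it.
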